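# Exact Minimax Limits of Feature-wise Transfer Learning for High-dimensional Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We study feature-wise transfer learning in high-dimensional linear regression, where each source shares some coefficients with the target and the shared positions are unknown. He, Sun, Liu and Li (2024) proposed *F-AdaTrans* for this problem and compared it with an oracle that knows these positions. We determine how close any estimator can come to the oracle when the sources are large and the target design is standard Gaussian. When the target sample size $n_T$ is proportional to the number $d$ of relevant features, we find the limiting minimax error for each transferable structure, including its constant. The error is given by a scalar game and can undergo a phase transition. Above a critical ratio $n_T/d$, it equals the error of least squares with a reduced number of parameters. If every feature is transferable from some source, the oracle's error vanishes, but for small ratios the minimax error behaves like $\exp(2Hd/n_T)-1$. Here $H$ is the Shannon entropy of the structure minus a graph entropy. When all nonzero signals exceed $h$, the same quantity gives a sharp threshold $n_T=2Hd/\log(dh^2)$ for recovering the oracle estimator.

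## 1 Introduction

Transfer learning uses data from related source tasks to estimate a target model from few observations. In high-dimensional regression, a source may agree with the target on some features and disagree on others. The target sample must then reveal which source to trust for each feature.

He et al. (2024) formalized this feature-wise transferable structure for a target with $s$ active features among $p$. With a Lasso initializer and $n_T\gtrsim s^2\log p$, their estimator *F-AdaTrans* equals an oracle estimator, provided that all nonzero coefficients and contrasts exceed a multiple of $\sqrt{\log p/n_T}$. Otherwise their error bound gains a term proportional to $|A|\log p/n_T$, where $A$ is the set of non-detectable features (their Theorem 3.4 and Corollary 3.5). They give no lower bound.

A balanced version of their Figure 1(a), which we call the *two-source example*, shows the difficulty. One source agrees with the target on half of the $s$ active features, and a second source agrees on the other half. With large sources, the oracle needs no target data. Any other estimator must choose between two values for each feature.

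We determine the exact cost of this choice for general structures and large sources. Our contributions are as follows.

Without a minimum signal condition, we give a formula for the limiting minimax error when $n_T/d\to\alpha$ (Theorem 3.1). It holds for every $\alpha$ at which the oracle has bounded error. In the two-source example, where $d=s$, the error $R(\alpha)$ satisfies

$$
R(\alpha)=\frac{M}{\alpha-M}\ \text{ for }\alpha\ge\alpha_c,\qquad R(\alpha)\sim 4^{1/\alpha}\ \text{ as }\alpha\to0,
$$

with $M\approx0.48$ and $M<\alpha_c\le3$. The first formula fails below $\alpha_c$. For general structures in which every feature is transferable from some source, we identify the exponent as a combinatorial entropy. We also show that the error vanishes exactly when any two transfer patterns have a source in common.

With a minimum signal $h$, we find the sharp target sample size for recovering the oracle estimator (Theorem 4.1). In the two-source example it is $2s/\log_2(sh^2)$. For signals of constant size this is $o(s)$, compared with the sufficient size $s^2\log p$ above.

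### 1.1 Related Works

Li, Cai and Li (2022) and Tian and Feng (2023) obtain minimax rates when similarity is measured over a whole source. Chakraborty and Maity (2026) study the cost of not knowing such similarity levels. Huang et al. (2023) and Li and Li (2026) give minimax rates for multitask regression with sparse coefficient differences. These results hold up to constants or logarithmic factors. To our knowledge, the exact error for a feature-wise structure has not been determined, nor has the regime $n_T<s$ been characterized for it.

Our main tool is the formula of Tanaka (2002) and Guo and Verdú (2005) for the Bayes error under an i.i.d. prior. It was proved by Reeves and Pfister (2019) and Barbier et al. (2020), and in the generality we use by Barbier et al. (2019). Passing from Bayes to minimax error through a least favorable scalar prior follows Donoho and Johnstone (1994). The expression $M/(\alpha-M)$ is familiar from the minimax analysis of the Lasso and message passing (Donoho, Maleki and Montanari, 2011; Donoho, Johnstone and Montanari, 2013). Wu and Verdú (2012) and Reeves and Donoho (2013) show that optimal estimators can remain stable with fewer observations than those methods need. We add the exact minimax error over all estimators, for arbitrary unbounded coefficients, on both sides of the transition.

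The proof of Theorem 4.1 uses standard channel-coding arguments. Thresholds of the same form appear in coin weighing (Erdős and Rényi, 1963) and binary sparse regression (Reeves, Xu and Zadik, 2019). Our contribution there is to identify the entropy of a transferable structure, which involves the graph entropy of Körner (1973). We also use subtractive dithering (Schuchman, 1964).

### 1.2 Notation and Organization

We write $[K]=\{1,\dots,K\}$, and $Z$ is a standard normal variable independent of everything else. Entropy $H$ and mutual information $I$ are in nats. The *error* of an estimator is $\|\hat\beta-\beta\|_2^2$, and estimators may be randomized. "W.h.p." means with probability tending to one. In upper bounds, such statements are uniform over the parameter space.

Section 2 gives the setting. Sections 3 and 4 treat arbitrary and detectable signals, and Section 5 concludes. All proofs are in the appendices.

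## 2 Preliminaries

We observe a target sample of size $n_T$ and $K$ source samples of size $n_S$:

$$
y=X\beta+\epsilon,\qquad y^{(k)}=X^{(k)}\theta^{(k)}+\epsilon^{(k)},\qquad \theta^{(k)}=\beta+\delta^{(k)}\in\mathbb R^p .
$$

We set $\theta^{(0)}=0$, so that sparsity counts as transfer from a source known to be zero.

A *transferable structure* consists of sets $S_0,\dots,S_K\subseteq[d]$, where $d\le p$. We model ignorance of its location by an unknown permutation $\sigma$ of $[p]$:

$$
\Theta=\bigcup_\sigma\big\{(\beta,\delta^{(1)},\dots,\delta^{(K)}):\ \operatorname{supp}\beta\subseteq\sigma(S_0),\ \operatorname{supp}\delta^{(k)}\subseteq\sigma(S_k),\ k\in[K]\big\}.
$$

For fixed $\sigma$, this is the closure of the space $\Theta_1$ of He et al. Taking the closure does not change the worst-case error probabilities below.

The *pattern* of feature $j$ is $G_j=\{k\in\{0,\dots,K\}: j\notin\sigma(S_k)\}$. Thus $\beta_j=\theta_j^{(k)}$ for every $k\in G_j$. Let $\nu_d$ be the empirical law of the patterns over $j\in\sigma([d])$. We call the structure *covered* if no pattern is empty. In the two-source example, $\nu_d$ is uniform on the patterns $\{1\}$ and $\{2\}$.

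We make two assumptions throughout.

**Assumption 2.1.** The rows of $X$ are i.i.d. $N(0,I_p)$, and $\epsilon\sim N(0,I)$. The rows of each $X^{(k)}$ are i.i.d., centered and uniformly sub-Gaussian. Their covariance may depend on $k$ and has eigenvalues bounded away from zero and infinity. The source noises are i.i.d. centered Gaussian with bounded variance. All designs and noises are independent.

**Assumption 2.2.** $K$ is fixed, $d\to\infty$ and $\nu_d\to\nu$. Either $p=d$, or the structure is covered and $p\ge d$ is arbitrary.

Write $\rho=\nu(\{\emptyset\})$ for the fraction of features that no source supplies. Let $\hat\theta^{(k)}$ be the Lasso estimator on source $k$, and put $\hat\theta^{(0)}=0$. If $n_S\gg d\log p$, the standard Lasso bound (Bickel, Ritov and Tsybakov, 2009; Rudelson and Zhou, 2013) gives, w.h.p.,

$$
\sum_{k}\|\hat\theta^{(k)}-\theta^{(k)}\|_2^2\le C\,d\log p/n_S. \tag{1}
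$$

We say that the *sharp minimax error* is $R$ if both of the following hold:

- For every $r>R$, some estimator has $\sup_\Theta P(\|\hat\beta-\beta\|_2^2>r)\to0$.
- For every $r<R$, every estimator has $\sup_\Theta P(\|\hat\beta-\beta\|_2^2>r)\to1$.

## 3 Feature-wise Transfer without a Minimum Signal

In this section the coefficients and contrasts may have any size, so any part of the structure may be non-detectable.

### 3.1 Error with Known Transferable Structure

Suppose that $\sigma$ is known, $n_T/d\to\alpha>\rho$ and $n_S\gg n_T\log p$. For each feature with a nonempty pattern, copy $\hat\theta_j^{(k)}$ from some $k\in G_j$. Fit the remaining coefficients by least squares on the target sample. By (9) in Appendix B, the error converges in probability to

$$
\frac{\rho}{\alpha-\rho}. \tag{2}
$$

For a covered structure, this estimator uses no target data and has error $O_P(d\log p/n_S)$.

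### 3.2 Error with Unknown Transferable Structure

The answer is expressed through a model for one feature. Let $\mathcal P(\nu)$ be the set of finitely supported laws of $(G,B,T)$, with $B\in\mathbb R$ and $T=(T_0,\dots,T_K)\in\mathbb R^{K+1}$, such that

$$
G\sim\nu,\qquad B=T_k\ \text{ for all }k\in G.
$$

Here $B$ represents a target coefficient and $T$ the source coefficients. For $\mu\in\mathcal P(\nu)$, define

$$
I_\mu(\lambda)=I(B;\sqrt\lambda B+Z\mid T),\qquad m_\mu(\lambda)=E\operatorname{Var}(B\mid\sqrt\lambda B+Z,\,T).
$$

These satisfy $2I_\mu'=m_\mu$ (Guo, Shamai and Verdú, 2005). With $g_r(t)=\log t-(t-1)/(1+r)$, set

$$
\alpha_\nu(r)=\sup_{\mu\in\mathcal P(\nu)}\ \inf_{1<t\le1+r}\frac{2\{I_\mu(t)-I_\mu(1)\}}{g_r(t)},\qquad
R_\nu(\alpha)=\inf\{r>0:\alpha_\nu(r)<\alpha\}. \tag{3}
$$

**Theorem 3.1.** *If $n_T/d\to\alpha\in(\rho,\infty)$ and $n_S\gg n_T\log p$, then the sharp minimax error over $\Theta$ is $R_\nu(\alpha)$. The lower bound holds even if all source coefficients are known exactly.*

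Thus $\alpha_\nu(r)$ is the number of target observations per feature needed for error $r$. One can read (3) as a game. Nature chooses the sizes of the contrasts, which may vary across features. The statistician then chooses the factor $t$ by which it is cheapest to reduce the residual variance $1+r$.

Algorithm 1 attains the upper bound, with details in Appendix A.1. It does not use the pattern frequencies, which affect only how accurately it must be tuned.

> **Algorithm 1: List and select**
>
> 1. *Screening.* Keep the $d$ features with the largest $\sum_k(\hat\theta_j^{(k)})^2$. Set aside a small fraction of the target sample.
> 2. *Pilot.* Search over assignments of features to sources to obtain an estimate with bounded error.
> 3. *List.* Place the coefficients on randomly shifted grids. For each guess of their empirical law, and of the few rounding errors made by the pilot and source estimates, compute a Bayes estimator.
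> 4. *Selection.* Return the list member with the smallest residual on the observations set aside.

The idea is that $o(d)$ bits of advice about the true parameter cost nothing. We can try every possible message and select with $o(d)$ observations. A short message then suffices to convert an arbitrary parameter into a sample from a bounded product prior.

We next describe the function $R_\nu$. Let $M_\nu=\sup_{\mu\in\mathcal P(\nu)}m_\mu(1)\in[0,1]$.

**Proposition 3.2.** *The error $R_\nu(\alpha)$ is finite for every $\alpha>\rho$, and for $\alpha\ge3$,*

$$
R_\nu(\alpha)=\frac{M_\nu}{\alpha-M_\nu}. \tag{4}
$$

*If $M_\nu>\rho$, there is $\alpha_c\in(M_\nu,3]$ such that (4) holds for $\alpha\ge\alpha_c$, while $R_\nu(\alpha)<M_\nu/(\alpha-M_\nu)$ for $M_\nu<\alpha<\alpha_c$.*

Comparing (4) with (2), ignorance of the structure raises the effective number of free parameters from $\rho d$ to $M_\nu d$. In the two-source example, $B$ takes at most two values given $T$. The Bayes error is concave and symmetric in their probabilities, so

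$$
M_\nu=\max_{x>0}\ x\{1-E\tanh(x+\sqrt xZ)\},
$$

which is numerically about $0.48$.

For small $\alpha$, a combinatorial quantity governs the error. Suppose $\rho=0$, and define

$$
H_\nu=\max H(G\mid F). \tag{5}
$$

The maximum is over joint laws in which $G\sim\nu$, $F$ is a family of pairwise disjoint nonempty subsets of $\{0,\dots,K\}$, and $G\in F$. Equivalently, $H_\nu$ is the Shannon entropy of $\nu$ minus the Körner entropy of the graph that joins distinct intersecting patterns.

**Proposition 3.3.** *Let $\rho=0$. Then $R_\nu(\alpha)\le e^{2H_\nu/\alpha}-1$ for all $\alpha>0$.*

1. *If every two patterns in the support of $\nu$ intersect, then $H_\nu=M_\nu=0$ and $R_\nu\equiv0$.*
2. *Otherwise $H_\nu$, $M_\nu$ and $R_\nu(\alpha)$ are positive, and $R_\nu(\alpha)/e^{2H_\nu/\alpha}\to1$ as $\alpha\to0$.*

For example, suppose that each feature is active and transferable from $\ell$ of the $K$ sources, with all such patterns equally frequent. A disjoint family has at most $\lfloor K/\ell\rfloor$ of these patterns, and a uniformly random largest family attains (5). Hence $H_\nu=\log\lfloor K/\ell\rfloor$. The error vanishes if $\ell>K/2$, and otherwise it grows like $\lfloor K/\ell\rfloor^{2/\alpha}$.

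The next corollary covers large target samples, including the regime $n_T\gtrsim d^2\log p$.

**Corollary 3.4.** *If $n_T/d\to\infty$ and $n_S\gg n_T\log p$, then the sharp minimax value of $(n_T/d)\|\hat\beta-\beta\|_2^2$ is $M_\nu$.*

The parameters in our lower bound have entries of size $O(n_T^{-1/2})$, which are non-detectable in the sense of He et al. So a term of order $|A|/n_T$ is unavoidable in their bound whenever two patterns in the support of $\nu$ are disjoint. For covered structures with $|A|\asymp d$ and large sources, the factor $\log p$ and the incoherence condition can be removed, and the optimal error is $M_\nu d/n_T$.

## 4 Feature-wise Transfer with a Minimum Signal

We now ask how many target observations are needed to reproduce the oracle exactly. Let $\Theta^h\subset\Theta$ contain the parameters whose supports equal the sets $\sigma(S_k)$, and for which every nonzero entry of $\beta$ and of each $\delta^{(k)}$ has absolute value at least $h$.

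**Theorem 4.1.** *Let the structure be covered, with $H_\nu>0$. Suppose that $d^{c}\le dh^2\le d^{1/c}$ for a fixed $c\in(0,1)$, and that $n_S\gg d\log p/\min(h^2,1)$. Fix $\varepsilon\in(0,1)$, and put*

$$
n^*=\frac{2H_\nu d}{\log(dh^2)}.
$$

1. *If $n_T\ge(1+\varepsilon)n^*$, a procedure that knows $h$ and the pattern counts recovers all the sets $\sigma(S_k)$ w.h.p. over $\Theta^h$. It can therefore output the oracle estimator.*
2. *If $n_T\le(1-\varepsilon)n^*$, every estimator has $\sup_{\Theta^h}P(\|\hat\beta-\beta\|_\infty\ge h/2)\to1$, even if all source coefficients are known.*

In case 2, the estimator of Section 3.1 has error $o_P(h^2)$, so the failure is caused by the unknown structure alone. In case 1, $n^*=o(d)$. Hence the condition $|S_0|<n_T$, which He et al. impose even on the oracle, is not needed for covered structures with large sources.

## 5 Conclusion

We have determined the exact cost of an unknown feature-wise transferable structure when the sources are large. Without a minimum signal, the cost is given by the scalar game (3). With a minimum signal, it is a sharp sample-size threshold governed by the entropy (5).

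The lower bounds apply to every estimator, including *F-AdaTrans* with any weights. The matching upper bounds assume an isotropic Gaussian target design and a fixed number of sources, and our estimators take exponential time. We make no claim about what is attainable in polynomial time.

# Appendix

## A Proof of Theorems, Propositions, and Corollaries

We begin with three elementary facts.

**(F1)** For $0<x<1$, at most $e^{\omega(x)d}$ vectors in $\mathbb Z^d$ have $\ell_1$ norm at most $xd$. Here $\omega(x)=x\log\frac1x+\log\frac{1+x}{1-x}$, which tends to $0$ with $x$. This follows by summing $x^{\|z\|_1}$ over $\mathbb Z^d$.

**(F2)** Let $U_1,\dots,U_d$ be independent and uniform on an interval of integer length. For $x,x'\in\mathbb R^d$,

$$
\|\lfloor x+U\rfloor-\lfloor x'+U\rfloor\|_1=\|x-x'\|_1+O_P(\sqrt d),
$$

because the $j$th term has mean $|x_j-x_j'|$ and variance at most $1/4$.

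**(F3)** The function

$$
\Gamma(r):=\frac{r}{1+r}\alpha_\nu(r)=\sup_\mu\inf_{1<t\le1+r}\frac{2\{I_\mu(t)-I_\mu(1)\}}{\log t-(t-1-\log t)/r}
$$

is nonincreasing, since both the denominator and the range of $t$ grow with $r$. Hence $\alpha_\nu$ is strictly decreasing wherever it is positive. Letting $t\downarrow1$ gives $\Gamma\le M_\nu$.

The following lemmas are proved in Appendix B.

**Lemma A.1 (Selection).** *Let $0<\tau<1$. Let $\mathcal L$ be a list of vectors, independent of $m$ target observations, with $\log|\mathcal L|\le\tau^2m/16$. With probability at least $1-2e^{-\tau^2m/16}$, the member $\hat\beta$ with the smallest residual satisfies*

$$
1+\|\hat\beta-\beta\|_2^2\le\frac{1+\tau}{1-\tau}\min_{b\in\mathcal L}\,(1+\|b-\beta\|_2^2).
$$

**Lemma A.2 (Pilot).** *Let $p=d$, and suppose the source estimates have error $o_P(1)$. From $n$ target observations with $n/d\to\alpha>\rho$, one can compute at most $d+1$ vectors, one of which satisfies $\|\tilde\beta-\beta\|_2\le C_0$ w.h.p. The constant $C_0$ depends only on $K$, $\alpha$ and $\rho$.*

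For a pair $(T,V)$ with $T$ finite-valued and $V$ bounded, define

$$
I(\lambda)=I(V;\sqrt\lambda V+Z\mid T),\qquad \Phi_\alpha(\lambda)=2I(\lambda)+\lambda-\alpha\log\lambda .
$$

Since $I$ is nonnegative and nondecreasing, the minimizers of $\Phi_\alpha$ form a compact subset of $(0,\alpha]$. Let $\lambda_-$ be the smallest and $\lambda_+$ the largest.

**Lemma A.3 (Bayes error with side information).** *Let $(T_j,V_j)$, $j\in[d]$, be i.i.d. copies of $(T,V)$, and let $\beta_j=V_j/\sqrt d$. Suppose we observe all the $T_j$ and $n$ target observations, with $n/d\to\alpha$.*

1. *If $r>\alpha/\lambda_--1$, some estimator has error at most $r$ w.h.p.*
2. *If $r<\alpha/\lambda_+-1$, every estimator has error greater than $r$ w.h.p.*

### A.1 Proof of Theorem 3.1

**Lower bound.** Let $0\le r'<r<R_\nu(\alpha)$. By (F3), $\alpha_\nu(r)>\alpha$. Choose $\varepsilon>0$ such that $\alpha'=\alpha/(1-\varepsilon)<\alpha_\nu(r)$. Then choose $\mu\in\mathcal P(\nu)$ with

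$$
2\{I_\mu(t)-I_\mu(1)\}>\alpha'g_r(t)\quad\text{for }1<t\le1+r.
$$

Put $\lambda_0=\alpha'/(1+r)$ and $V=(B-T_0)/\sqrt{\lambda_0}$. The pair $(T,V)$ has $I(\lambda)=I_\mu(\lambda/\lambda_0)$. For $1<t\le1+r$,

$$
\Phi_{\alpha'}(t\lambda_0)-\Phi_{\alpha'}(\lambda_0)=2\{I_\mu(t)-I_\mu(1)\}-\alpha'g_r(t)>0 .
$$

So $\Phi_{\alpha'}$ has no minimizer in $(\lambda_0,\alpha']$, and $\alpha'/\lambda_+-1\ge r$.

Draw $d'=\lfloor(1-\varepsilon)d\rfloor$ independent triples from $\mu$, and set

$$
\beta_j=\frac{B_j-T_{0j}}{\sqrt{\lambda_0d'}},\qquad\theta_j^{(k)}=\frac{T_{kj}-T_{0j}}{\sqrt{\lambda_0d'}}\qquad(j\le d').
$$

Set all other coordinates to zero. W.h.p., no pattern is drawn more often than the structure allows. Zero coordinates are compatible with every pattern, so the parameter lies in $\Theta$ w.h.p. The source data can be simulated from the $T_j$. Lemma A.3(2), in dimension $d'$, shows that every estimator has error greater than $r'$ w.h.p.

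**Upper bound.** Let $r'>R_\nu(\alpha)$, and choose $r<r'$ with $\alpha_\nu(r)<\alpha$. Take a small $\varepsilon>0$ with $\alpha_0:=\alpha-2\varepsilon>\max\{\alpha_\nu(r),\rho\}$, and put $\alpha_1=\alpha-\varepsilon$. Set aside $\lceil\varepsilon d\rceil$ target observations, and call the rest the training sample. In Steps 1 to 4 we assume $p=d$.

*Step 1: a uniform bound on Bayes errors.* Let $\mu\in\mathcal P(\nu)$, and consider any pair $(T,V)$ with

$$
|2I(\lambda)-2I_\mu(\lambda)|\le\varepsilon^2\quad\text{on }(0,\alpha]. \tag{6}
$$

Write $\Phi^\mu$ for the function $\Phi$ built from $I_\mu$, and let $\lambda_0$ minimize $\Phi^\mu_{\alpha_0}$. The set $\mathcal P(\nu)$ is invariant under scaling of $(B,T)$. So (3) gives some $t\in(1,1+r]$ with

$$
2\{I_\mu(t\lambda_0)-I_\mu(\lambda_0)\}<\alpha_0g_r(t).
$$

If $\lambda_0\le\alpha_0/(1+r)$, the right side is at most $\alpha_0\log t-\lambda_0(t-1)$, which contradicts minimality. Hence $\lambda_0>\alpha_0/(1+r)$.

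Now let $\lambda$ minimize $\Phi_{\alpha_1}$. By (6) and the identity $\Phi^\mu_{\alpha_1}=\Phi^\mu_{\alpha_0}-\varepsilon\log(\cdot)$,

$$
0\ge\Phi_{\alpha_1}(\lambda)-\Phi_{\alpha_1}(\lambda_0)\ge\varepsilon\log(\lambda_0/\lambda)-2\varepsilon^2 .
$$

Thus $\lambda\ge e^{-2\varepsilon}\lambda_0$. For this pair, Lemma A.3(1) with accuracy $\alpha_1/\lambda_--1+\varepsilon$ gives an estimator on the training sample such that, w.h.p.,

$$
1+\text{error}\le(1+r)e^{2\varepsilon}\alpha_1/\alpha_0+\varepsilon. \tag{7}
$$

We let this estimator first permute the features uniformly at random. Then (7) also holds for any rearrangement of the i.i.d. pairs made independently of the design and noise.

*Step 2: rounding.* Take $C_0$ from Lemma A.2 at ratio $\alpha_1$. Choose positive constants $\Delta,\zeta,L,\eta,\kappa$, in this order, with $\zeta<1$, $L/\eta$ an integer, and

$$
\alpha\Delta^2\le\frac{\varepsilon^2}2,\quad (K+3)\omega(\zeta)\le\frac{\varepsilon^3}{32},\quad L\ge\frac{2C_0}\zeta,\quad \eta\le\frac{\zeta\Delta}4,\quad 4\kappa L\le\zeta\eta,\quad 4\alpha\kappa L^2\le\varepsilon^2 .
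$$

Let $\mathcal N$ be a finite $\kappa$-net, in total variation, of the laws on $\{0,\eta,\dots,L\}^{K+2}$.

The statistician draws independent $U_j\sim\mathrm{Unif}[0,L)$ and $\xi_j\sim\mathrm{Unif}[0,\Delta)$. The quantities defined next depend on the true parameter and will be guessed in Step 4. Let $z_j=\lfloor(\sqrt d\beta_j+U_j)/L\rfloor$, and let $Q_j(x)$ be the point of $[0,L]$ nearest to

$$
\eta\lfloor(\sqrt d\,x+U_j)/\eta\rfloor-Lz_j .
$$

The number $\sqrt d\beta_j+U_j-Lz_j$ lies in $[0,L)$ and is within $\eta$ of $Q_j(\beta_j)$.

Let $\hat\mu$ be the empirical law of the vectors

$$
\big(Q_j(\beta_j),Q_j(\theta_j^{(0)}),\dots,Q_j(\theta_j^{(K)})\big),\qquad j\in[d], \tag{8}
$$

and choose $\mu'\in\mathcal N$ within $\kappa$ of it. Rounding preserves equalities, so $Q_j(\beta_j)=Q_j(\theta_j^{(k)})$ for $k\in G_j$. Keep the empirical conditional laws of (8) given the pattern, and replace $\nu_d$ by $\nu$. For large $d$, this gives $\mu\in\mathcal P(\nu)$ whose $(B,T)$ marginal is within $2\kappa$ of $\mu'$.

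Let $(B,T)\sim\mu'$ and $V=B+\xi'$, with an independent $\xi'\sim\mathrm{Unif}[0,\Delta)$. We verify (6) for this pair. Adding independent noise increases differential entropy, so $I\ge I_{\mu'}$. The chain rule and data processing give

$$
I(\lambda)\le I_{\mu'}(\lambda)+I(\xi';\sqrt\lambda\xi'+Z)\le I_{\mu'}(\lambda)+\lambda\Delta^2/2.
$$

The Bayes error is an infimum of expectations of losses in $[0,L^2]$, so $|m_{\mu'}-m_\mu|\le2\kappa L^2$. Integrating, $|2I-2I_\mu|\le\alpha(\Delta^2+2\kappa L^2)\le\varepsilon^2$ on $(0,\alpha]$.

*Step 3: coupling with a product prior.* Given $U$, draw $d$ independent vectors $(B_j,T_j)$ from $\mu'$. W.h.p. their empirical law is within $2\kappa$ of $\hat\mu$. Rearrange them so that they agree with (8) outside at most $2\kappa d$ indices. Then

$$
e=\sqrt d\beta+U-Lz-B\quad\text{satisfies}\quad\|e\|_1\le(\eta+2\kappa L)d\le2\eta d .
$$

Put $q=\lfloor(e+\xi)/\Delta\rfloor$ and $\xi'=e+\xi-\Delta q$. Given $(U,B,T)$, the $\xi'_j$ are i.i.d. uniform on $[0,\Delta)$. Moreover,

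$$
V:=B+\xi'=\sqrt d\beta+a,\qquad a=U+\xi-Lz-\Delta q .
$$

None of these variables depends on the design or noise. Given $U$, the pairs $(T_j,V_j)$ are a rearranged i.i.d. sample from the pair in Step 2.

Anyone who knows $(\mu',z,q,T)$ can therefore form the training responses

$$
y+Xa/\sqrt d=XV/\sqrt d+\epsilon,
$$

apply the estimator of Step 1, and subtract $a/\sqrt d$. The result estimates $\beta$ and satisfies (7) w.h.p. This is uniform over $\Theta$ because $\mathcal N$ is finite.

*Step 4: guessing.* Define $\tilde z$ like $z$, with the successful pilot $\tilde\beta$ in place of $\beta$. By (F2), (1) and the choice of constants,

$$
\begin{aligned}
\|z-\tilde z\|_1&\le C_0d/L+o_P(d),\\
\|q\|_1&\le2\eta d/\Delta+o_P(d),\\
\eta^{-1}\sum_j|T_{kj}-Q_j(\hat\theta_j^{(k)})|&\le2\kappa Ld/\eta+o_P(d),\qquad 0\le k\le K .
\end{aligned}
$$

Each left side is the $\ell_1$ norm of an integer vector, and each is at most $\zeta d$ w.h.p.

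Enumerate the pilots, the members of $\mathcal N$, and all choices of these $K+3$ integer vectors with norm at most $\zeta d$. Each choice determines $z$, hence the maps $Q_j$, and then $T$ and $q$. Compute the estimator of Step 3 for each choice whose $T$ is possible under $\mu'$.

By (F1), the list has at most $(d+1)|\mathcal N|e^{\varepsilon^3d/32}$ members. It is independent of the observations set aside, and w.h.p. it contains a vector satisfying (7). Lemma A.1 with $\tau=\varepsilon$ gives error below $r'$ w.h.p., provided that $\varepsilon$ is small enough.

*Step 5: covered structures with $p>d$.* Collect the source coefficients in a $p\times K$ matrix $\theta$, and let $\hat S$ index the $d$ rows of $\hat\theta$ with the largest norms. Since $\theta$ has at most $d$ nonzero rows and the structure is covered,

$$
\|\beta_{\hat S^c}\|_2\le\|\theta_{\hat S^c}\|_F\le2\|\hat\theta-\theta\|_F=o_P(1).
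$$

The parameter restricted to $\hat S$ belongs to the space $\Theta$ with $p=d$, since zero coordinates fit any pattern. Given the sources, the omitted features only change the target noise level to $v=(1+\|\beta_{\hat S^c}\|_2^2)^{1/2}=1+o_P(1)$.

For each $\bar v\in\{1,1+1/d,\dots,2\}$, divide the responses and source estimates by $\bar v$, build the list, and multiply its members by $\bar v$. For the $\bar v$ nearest to $v$, the rescaled noise vector is within total variation $O(d^{-1/2})$ of a standard Gaussian. Merging the lists and applying Lemma A.1 completes the proof. $\square$

### A.2 Proof of Proposition 3.2

Let $Y_t=\sqrt tB+Z$. The chain rule gives

$$
I_\mu(t)=I(G;Y_t\mid T)+I(B;Y_t\mid T,G).
$$

The first term lies in $[0,H(G)]$. The second has derivative at most $\rho/(2t)$, because $(T,G)$ determines $B$ unless $G=\emptyset$. Hence $2\{I_\mu(t)-I_\mu(1)\}\le2H(G)+\rho\log t$. Taking $t=1+r$ shows that $\limsup_{r\to\infty}\alpha_\nu(r)\le\rho$, which proves finiteness.

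Write $M=M_\nu$. If $M=0$, then (F3) gives (4). So assume $M>0$. We use the identity $m_\mu'(t)=-E[\operatorname{Var}(B\mid Y_t,T)^2]$ of Guo et al. (2011). Since $\operatorname{Var}(B\mid Y_t,T)\le E[Z^2\mid Y_t,T]/t$, it gives $m_\mu'(t)\ge-3/t^2$.

Suppose $a:=m_\mu(1)(1+1/r)\ge3$. Then for $t\ge1$,

$$
m_\mu(t)\ge m_\mu(1)-a(1-1/t)=a\,g_r'(t).
$$

Integration gives $\alpha_\nu(r)\ge a$. Letting $m_\mu(1)\to M$, we find that $\Gamma(r)=M$ whenever $M(1+1/r)>3$.

Let $r_c=\sup\{r:\Gamma(r)=M\}$ and $\alpha_c=M(1+1/r_c)\le3$. For $\alpha>M$, put $r^*=M/(\alpha-M)$. The bound $\Gamma\le M$ gives $R_\nu(\alpha)\le r^*$.

If $\alpha\ge\alpha_c$, then $\Gamma=M$ on $(0,r^*)$, so $R_\nu(\alpha)=r^*$. If $\alpha<\alpha_c$, then $\Gamma$ is bounded away from $M$ near $r^*$, so $R_\nu(\alpha)<r^*$. Finally, if $M>\rho$, the first paragraph shows that $r_c<\infty$, and thus $\alpha_c>M$. $\square$

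### A.3 Proof of Proposition 3.3

*Step 1: $\max_\mu H(B\mid T)=H_\nu$.* Given $(G,F)$ as in (5), number the members of each family $1,2,\dots$. Let $T_k$ be the number of the member containing $k$, or $0$ if there is none. Let $B$ be the number of $G$. This law lies in $\mathcal P(\nu)$ and has $H(B\mid T)=H(G\mid F)$.

Conversely, let $\mu\in\mathcal P(\nu)$. For each value $b$ that is possible given $T$, define a pattern $G^b$ as follows. If $b=B$, set $G^b=G$. Otherwise draw $G^b$ independently from the law of $G$ given $T$ and $B=b$.

The family $F=\{G^b\}$ is independent of $B$ given $T$. Its members are nonempty, and they are disjoint because $G^b\subseteq\{k:T_k=b\}$. Hence

$$
H(B\mid T)=H(B\mid T,F)=H(G\mid T,F)\le H(G\mid F)\le H_\nu .
$$

By (5), $H_\nu>0$ exactly when two patterns in the support of $\nu$ are disjoint. Both $H_\nu=0$ and $M_\nu=0$ say that $T$ determines $B$ under every $\mu$. If $M_\nu>0$, then $R_\nu>0$ by (4) and monotonicity in $\alpha$.

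*Step 2: the upper bound.* Let $a$ be the infimum in (3) for a given $\mu$. Letting $t\downarrow1$, and using that $m_\mu$ is nonincreasing, gives $2I_\mu(1)\ge m_\mu(1)\ge ar/(1+r)$. Taking $t=1+r$ then gives

$$
2H_\nu\ge2I_\mu(1+r)\ge2I_\mu(1)+a\Big\{\log(1+r)-\frac r{1+r}\Big\}\ge a\log(1+r).
$$

So $\alpha_\nu(r)\le2H_\nu/\log(1+r)$, and $R_\nu(\alpha)\le e^{2H_\nu/\alpha}-1$.

*Step 3: the lower bound.* Let $H_\nu>0$, and fix $\varepsilon>0$. Take $\mu$ with $H(B\mid T)=H_\nu$, scaled so that $m_\mu(0)=1$. Choose $x_0>0$ with $m_\mu(x_0)\ge1/(1+\varepsilon)$. Put

$$
\gamma=(1+\varepsilon)\alpha,\qquad 1+r=e^{2H_\nu/\alpha-3\varepsilon},\qquad J(t)=2\{I_\mu(\gamma t)-I_\mu(\gamma)\}.
$$

Note that $2I_\mu(\gamma)\le\gamma$. For small $\alpha$, we check that $J(t)\ge\alpha g_r(t)$ on $(1,1+r]$.

- If $\gamma t\le x_0$, then $J(t)\ge\alpha(t-1)\ge\alpha g_r(t)$.
- If $\gamma t>x_0$ and $\alpha\log t\le I_\mu(x_0)$, then $J(t)\ge2I_\mu(x_0)-\gamma\ge\alpha\log t\ge\alpha g_r(t)$.
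- If $\alpha\log t>I_\mu(x_0)$, then $\gamma t$ is exponentially large in $1/\alpha$. By Fano's inequality, $H_\nu-I_\mu(x)$ decays exponentially in $x$. Hence $J(t)\ge2H_\nu-(1+2\varepsilon)\alpha\ge\alpha g_r(1+r)\ge\alpha g_r(t)$.

The law $\mu$ scaled by $\sqrt\gamma$ therefore shows that $\alpha_\nu(r)\ge\alpha$. So $R_\nu(\alpha)\ge r$, and $\varepsilon$ was arbitrary. $\square$

### A.4 Proof of Corollary 3.4

First let $p=d$. From $n>4d$ observations with coefficient $\beta$, we can simulate $n'$ observations with coefficient $\gamma\beta$, where

$$
\gamma=\frac{\sqrt n-2\sqrt d}{\sqrt{n'}+2\sqrt d}.
$$

To do so, draw a fresh Gaussian design $X'$. The standard bounds on Gaussian singular values give $\gamma^2X'^\top X'\preceq X^\top X$ w.h.p. On this event, set

$$
y'=\gamma X'(X^\top X)^{-1}X^\top y+w,\qquad w\sim N\big(0,\ I-\gamma^2X'(X^\top X)^{-1}X'^\top\big).
$$

Given the designs, $y'\sim N(\gamma X'\beta,I)$.

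Fix $\alpha>4$, and recall that $\Theta$ is invariant under scaling. With $(n,n')=(n_T,\lceil\alpha d\rceil)$, (1) shows that the rescaled source estimates have error $o_P(1)$. This is all that the upper bound in Appendix A.1 requires of them. So any value of $(n_T/d)\|\hat\beta-\beta\|_2^2$ above $(\sqrt\alpha+2)^2R_\nu(\alpha)$ is attainable.

With $(n,n')=(\lceil\alpha d\rceil,n_T)$, the lower bound for known source coefficients excludes every value below $(\sqrt\alpha-2)^2R_\nu(\alpha)$. By (4), both expressions tend to $M_\nu$ as $\alpha\to\infty$.

For $p>d$, the lower bound is unchanged. For the upper bound, screen as in Step 5 of Appendix A.1, which adds error $o_P(d/n_T)$. Then divide the responses and source estimates by the residual standard deviation of least squares on $\hat S$. This quantity is independent of the least squares coefficients and has relative error $O_P(n_T^{-1/2})$. The simulation uses only those $d$ coefficients, so its law changes by $O_P(\sqrt{d/n_T})=o_P(1)$ in total variation. $\square$

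### A.5 Proof of Theorem 4.1

**Part 1.** Condition on the sources. By (1), we may assume that $\sum_k\|\hat\theta^{(k)}-\theta^{(k)}\|_2^2\le\min(h^2,1)/64$.

For each feature $j$, join $k,l\in\{0,\dots,K\}$ if $|\hat\theta_j^{(k)}-\hat\theta_j^{(l)}|<h/2$. Let $F_j$ be the family of connected components. The minimum signal condition gives $G_j\in F_j$.

A *candidate* chooses some $G_j'\in F_j$ for every $j$, with the prescribed pattern counts. Its coefficient vector is $b_j=\hat\theta_j^{(\min G_j')}$. We output the candidate that minimizes $\|y-Xb\|_2$.

Outside $\sigma([d])$, each $F_j$ has only one member. On $\sigma([d])$, at most $e^{dH(G'\mid F)}\le e^{dH_{\nu_d}}$ candidates share a given empirical law of $(G_j',F_j)$. There are polynomially many such laws, and $\limsup H_{\nu_d}\le H_\nu$ by compactness. So there are at most $e^{(H_\nu+o(1))d}$ candidates.

Let $b^\circ=\beta-e$ be the true candidate, so that $\|e\|_2\le\min(h,1)/8$. Let $b=b^\circ-v$ be a rival that differs from it on $t$ features. Then $\|v\|_2^2\ge th^2/4$, and so $\|e\|_2\le\|v\|_2/4$. We have

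$$
\|y-Xb\|_2^2-\|y-Xb^\circ\|_2^2=\|Xv\|_2^2+2\langle Xv,Xe+\epsilon\rangle .
$$

Split $e$ into its components parallel and orthogonal to $v$. Given $Xv$, the right side is Gaussian with mean at least $\|Xv\|_2^2/2$ and variance at most $8\|Xv\|_2^2$. The rival is therefore preferred with probability at most

$$
Ee^{-\|Xv\|_2^2/64}\le e^{-\psi(t)},\qquad\psi(t)=\frac{n_T}2\log\Big(1+\frac{th^2}{128}\Big).
$$

Put $t_0=d/\log^2d$. Since $dh^2\ge d^c$, we have $\psi(t_0)\ge(1+\varepsilon-o(1))H_\nu d$. So the rivals with $t\ge t_0$ contribute $o(1)$ to a union bound.

For $t<t_0$, concavity gives $\psi(t)\ge H_\nu t\log^2d$ for large $d$, and there are at most $(dK)^t$ rivals. These also contribute $o(1)$. Hence all patterns are recovered w.h.p.

**Part 2.** We may take $n_T=\lfloor(1-\varepsilon)n^*\rfloor$, which tends to infinity. Attach a disjoint family $F_j\ni G_j$ to each $j\in[d]$, so that the empirical law of $(G_j,F_j)$ converges to a maximizer in (5).

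Number the members of $F_j$ from $1$. Let $\ell_j(k)$ be the number of the member containing $k$, or $0$ if there is none. Set $\theta_j^{(k)}=h\{\ell_j(k)-\ell_j(0)\}$.

Permuting the patterns among features with the same family produces $e^{(H_\nu-o(1))d}$ distinct arrangements. Each defines a parameter in $\Theta^h$ through $\beta_j=\theta_j^{(k)}$ for $k\in G_j$. These parameters have identical source coefficients, and their target coefficients are at least $h$ apart in $\ell_\infty$.

Let $W=1+(K+1)^2dh^2$. Under each parameter, $\|y\|_2^2\le2n_TW$ w.h.p. This ball has volume at most $(4\pi eW)^{n_T/2}$, and the density of $y$ given $X$ is at most $(2\pi)^{-n_T/2}$. The events $\|\hat\beta-\beta\|_\infty<h/2$ are disjoint for distinct parameters. So their average probability is at most

$$
o(1)+e^{-(H_\nu-o(1))d}(2eW)^{n_T/2}=o(1)+e^{-(\varepsilon H_\nu-o(1))d}\to0.\qquad\square
$$

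## B Proof of Lemmas

### B.1 Proof of Lemma A.1

For fixed $b$, the residual sum of squares has the law of $(1+\|b-\beta\|_2^2)\chi_m^2$. Apply $P(|\chi^2_m/m-1|>\tau)\le2e^{-m\tau^2/8}$ and a union bound. $\square$

### B.2 Proof of Lemma A.2

We compute one vector for each $u\le\min(d,n-1)$. We analyze the one for which $u$ is the number of empty patterns, so that $n-u=(\alpha-\rho+o(1))d$.

Consider the maps $\pi:[d]\to\{0,\dots,K,*\}$ for which $J=\pi^{-1}(*)$ has size $u$. Set $b_j^\pi=\hat\theta_j^{(\pi(j))}$ outside $J$, and fit $b_J^\pi$ by least squares. Output the $b^\pi$ with the smallest residual sum of squares $\mathrm{RSS}_\pi$.

Let $w_\pi=1+\|(b^\pi-\beta)_{J^c}\|_2^2$. Given the sources, the regression on $X_J$ has independent Gaussian noise of variance $w_\pi$. Classical least squares theory gives

$$
\mathrm{RSS}_\pi\sim w_\pi\chi^2_{n-u},\qquad\|(b^\pi-\beta)_J\|_2^2\sim w_\pi\,\chi_u^2/\chi^2_{n-u+1}. \tag{9}
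$$

There are at most $(K+2)^d$ maps. We use $P(\chi_k^2\le xk)\le(ex)^{k/2}$, the exponential upper tail of $\chi_u^2$, and a union bound. These give constants $c,C>0$ such that, w.h.p. and for all $\pi$,

$$
\mathrm{RSS}_\pi\ge c\,w_\pi d,\qquad\|(b^\pi-\beta)_J\|_2^2\le Cw_\pi .
$$

A map that agrees with the true patterns has $w_\pi=1+o_P(1)$ and $\mathrm{RSS}_\pi\le2n$ w.h.p. So the selected map has bounded $w_\pi$, and hence bounded error. $\square$

### B.3 Proof of Lemma A.3

We use the following published result.

**Theorem B.1** (Barbier et al., 2019, Theorems 1 and 2, for the linear model). *Let $W$ be bounded and nonconstant. Let $\beta_j=W_j/\sqrt d$ for i.i.d. copies $W_j$, and let $n/d\to\alpha$. Suppose that*

$$
\Psi_\alpha(\lambda)=2I(W;\sqrt\lambda W+Z)+\lambda-\alpha\log\lambda
$$

*has a unique minimizer $\lambda^*$. If $\beta'$ is drawn from the posterior, then $|\langle\beta,\beta'\rangle|\to EW^2-(\alpha/\lambda^*-1)$ in probability.*

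Their potential has two variables $(q,r)$. At its critical points, it equals $-\Psi_\alpha(\lambda)/2$ up to a constant, with $r=\lambda$ and $q=EW^2-(\alpha/\lambda-1)$.

Call $\alpha$ *regular* if the minimizer is unique. If $\lambda$ and $\lambda'$ are minimizers at $\alpha<\alpha'$, adding their optimality inequalities gives $\lambda\le\lambda'$. So all but countably many $\alpha$ are regular.

*Step 1: no side information.* Let $W\ge0$, and let $\alpha$ be regular. Write $\bar\beta$ and $\Sigma$ for the posterior mean and covariance. The overlap $\langle\beta,\beta'\rangle$ is nonnegative and bounded, so it converges in $L^2$. Taking conditional expectations, $\langle\beta,\bar\beta\rangle$ and $\|\bar\beta\|_2^2$ have the same limit. Consequently,

$$
\|\beta-\bar\beta\|_2^2\to\alpha/\lambda^*-1\ \text{ in probability},\qquad E\|\Sigma\|_F^2=E\langle\beta-\bar\beta,\beta'-\bar\beta\rangle^2\to0 .
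$$

For any estimator $\hat\beta$, let $u$ be a unit vector parallel to $\hat\beta-\bar\beta$. Then

$$
\|\hat\beta-\beta\|_2^2\ge\|\beta-\bar\beta\|_2^2-\langle u,\beta-\bar\beta\rangle^2 .
$$

The last term has expectation at most $E\|\Sigma\|_F\to0$. So the posterior mean has limiting error $\alpha/\lambda^*-1$, and every estimator has error at least $\alpha/\lambda^*-1-o_P(1)$. Both statements are trivial for constant $W$.

*Step 2: encoding the side information.* Label the values of $T$ by positive integers, and set $W=V+DT$ for a large constant $D$. Then $W\ge0$, and the chain rule gives

$$
\Psi_{\alpha'}(\lambda)=\Phi_{\alpha'}(\lambda)+2H(T)-2H(T\mid\sqrt\lambda W+Z).
$$

We have $\Psi_{\alpha'}(\lambda)\ge-\alpha'\log\lambda$, while $\Psi_{\alpha'}(1)$ is bounded uniformly in $D$. So for $\alpha'\in[\alpha/2,2\alpha]$, all minimizers lie in a compact subset of $(0,\infty)$ that does not depend on $D$. On this set, the last entropy tends to zero uniformly as $D\to\infty$.

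Therefore, for each $\gamma>0$ there is $\varepsilon>0$ with the following property. For all large $D$ and $|\alpha'-\alpha|\le2\varepsilon$, every minimizer $\lambda$ of $\Psi_{\alpha'}$ satisfies

$$
\alpha/\lambda_+-\gamma\le\alpha'/\lambda\le\alpha/\lambda_-+\gamma. \tag{10}
$$

*Step 3: part 1.* From now on, $T$ and $W$ denote the vectors of all $d$ copies. Choose a regular $\alpha'\in(\alpha-\varepsilon,\alpha)$. Add $DXT/\sqrt d$ to the responses, and compute the posterior mean of $W/\sqrt d$ from the first $\lfloor\alpha'd\rfloor$ observations, ignoring $T$. Then subtract $DT/\sqrt d$. By Step 1 and (10), the limiting error is at most $\alpha/\lambda_--1+\gamma$.

*Step 4: part 2.* Take $\gamma$ with $r+2\gamma<\alpha/\lambda_+-1$. Suppose that, along a subsequence, an estimator using $T$ has error at most $r$ with probability at least $c>0$.

Consider the model with coefficients $W/\sqrt d$, no side information, and a regular ratio $\alpha''\in(\alpha+\varepsilon,\alpha+2\varepsilon)$. The posterior mean from Step 3 uses only the first $n$ observations. It gives $\hat W$ with $\|\hat W-W\|_1\le Cd$ w.h.p., where $C$ does not depend on $D$. Since $V$ is bounded, rounding $\hat W/D$ gives an integer vector within $\ell_1$ distance $C'd/D$ of $T$.

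For each label vector $T'$ within that distance, subtract $DXT'/\sqrt d$ from the first $n$ responses, run the supposed estimator with $T'$, and add $DT'/\sqrt d$ back. By (F1), the resulting list has at most $e^{\omega(C'/D)d}$ members.

For large $D$, Lemma A.1 applied to $\lfloor\varepsilon d\rfloor$ of the remaining observations gives error at most $r+\gamma$ with probability at least $c-o(1)$. This contradicts Step 1 and (10). $\square$

## References

- Barbier, J., Krzakala, F., Macris, N., Miolane, L. and Zdeborová, L. (2019). Optimal errors and phase transitions in high-dimensional generalized linear models. *PNAS* 116.
- Barbier, J., Macris, N., Dia, M. and Krzakala, F. (2020). Mutual information and optimality of approximate message-passing in random linear estimation. *IEEE Trans. Inf. Theory* 66.
- Bickel, P., Ritov, Y. and Tsybakov, A. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37.
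- Chakraborty, A. and Maity, S. (2026). The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.
- Donoho, D. and Johnstone, I. (1994). Minimax risk over $\ell_p$-balls for $\ell_q$-error. *Probab. Theory Related Fields* 99.
- Donoho, D., Johnstone, I. and Montanari, A. (2013). Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. *IEEE Trans. Inf. Theory* 59.
- Donoho, D., Maleki, A. and Montanari, A. (2011). The noise-sensitivity phase transition in compressed sensing. *IEEE Trans. Inf. Theory* 57.
- Erdős, P. and Rényi, A. (1963). On two problems of information theory. *Publ. Math. Inst. Hungar. Acad. Sci.* 8.
- Guo, D., Shamai, S. and Verdú, S. (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory* 51.
- Guo, D. and Verdú, S. (2005). Randomly spread CDMA: asymptotics via statistical physics. *IEEE Trans. Inf. Theory* 51.
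- Guo, D., Wu, Y., Shamai, S. and Verdú, S. (2011). Estimation in Gaussian noise: properties of the minimum mean-square error. *IEEE Trans. Inf. Theory* 57.
- He, Z., Sun, Y., Liu, J. and Li, R. (2024). Feature-wise and sample-wise adaptive transfer learning for high-dimensional linear regression. arXiv:2403.13565.
- Huang, X., Xu, K., Lee, D., Hassani, H., Bastani, H. and Dobriban, E. (2023). Optimal multitask linear regression and contextual bandits under sparse heterogeneity. arXiv:2306.06291.
- Körner, J. (1973). Coding of an information source having ambiguous alphabet and the entropy of graphs. *Trans. 6th Prague Conf. Information Theory*.
- Li, S., Cai, T. T. and Li, H. (2022). Transfer learning for high-dimensional linear regression: prediction, estimation and minimax optimality. *J. R. Stat. Soc. B* 84.
- Li, X. and Li, Z. (2026). Multitask regression with pairwise fusion. arXiv:2609.27280.
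- Reeves, G. and Donoho, D. (2013). The minimax noise sensitivity in compressed sensing. *IEEE ISIT*.
- Reeves, G. and Pfister, H. (2019). The replica-symmetric prediction for random linear estimation with Gaussian matrices is exact. *IEEE Trans. Inf. Theory* 65.
- Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. *COLT*.
- Rudelson, M. and Zhou, S. (2013). Reconstruction from anisotropic random measurements. *IEEE Trans. Inf. Theory* 59.
- Schuchman, L. (1964). Dither signals and their effect on quantization noise. *IEEE Trans. Commun. Technol.* 12.
- Tanaka, T. (2002). A statistical-mechanics approach to large-system analysis of CDMA multiuser detectors. *IEEE Trans. Inf. Theory* 48.
- Tian, Y. and Feng, Y. (2023). Transfer learning under high-dimensional generalized linear models. *J. Amer. Statist. Assoc.* 118.
- Wu, Y. and Verdú, S. (2012). Optimal phase transitions in compressed sensing. *IEEE Trans. Inf. Theory* 58.
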